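# Covering crossing supermodular functions with undirected edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum number of undirected edges needed to cover a crossing supermodular set function that is not necessarily symmetric. Besides the usual subpartition bound ⌈ν/2⌉, we introduce a lower bound τ given by weighted subpartitions. We prove that the optimum is max{⌈ν/2⌉, τ} whenever some node lies in no set of positive value. This settles the problem for intersecting supermodular functions and extends the theorem of Benczúr and Frank. For an arbitrary crossing supermodular function the same formula holds if ν is odd or τ > ν/2. In the remaining case the optimum is ν/2 or ν/2 + 1, and both values occur. Given a maximization oracle, a cover meeting these upper bounds can be found in pseudo-polynomial time. As an application, the arc-connectivity augmentation of mixed hypergraphs by graph edges is solved exactly in the rooted case, and within one edge in general.

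## 1 Introduction

In this paper we remove the symmetry assumption from a theorem of Benczúr and Frank (Theorem 1.1 below). The motivation comes from mixed hypergraphs. Bernáth and Király [5] showed how to increase their arc-connectivity by hyperedges of minimum total size. We consider the same task when only graph edges may be added.

Let V be a finite set, and let q : 2^V → ℤ ∪ {−∞} satisfy q(∅) = q(V) = 0. The function q is *crossing supermodular* if

$$q(X)+q(Y)\le q(X\cap Y)+q(X\cup Y)\qquad\text{whenever } X\cap Y\ne\emptyset,\ X\cup Y\ne V .$$

We call q *rooted* if some node r belongs to no set of positive value. An intersecting supermodular function on the subsets of V − r gives a rooted crossing supermodular function, if we put q = −∞ on the proper subsets of V containing r.

For a multigraph G on V, let d_G(X) be the number of edges with exactly one end in X. We say that G *covers* q if d_G ≥ q. The minimum number of edges in a cover is denoted by γ(q).

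Put q̄(X) = q(V − X) and p = max{q, q̄}. The functions q, q̄ and p have the same covers. If q is crossing supermodular, then p is *skew-supermodular*: for all X and Y, the sum p(X) + p(Y) is at most p(X∩Y) + p(X∪Y) or at most p(X−Y) + p(Y−X). Let

$$\nu=\max\Big\{\sum_{X\in\mathcal X}p(X):\ \mathcal X\text{ is a subpartition of }V\Big\},\qquad C(p)=\{m\in\mathbb R_+^V:\ m(X)\ge p(X)\ \ \forall X\subseteq V\}.$$

Clearly γ(q) ≥ ⌈ν/2⌉. It is known that C(p) is an integer contrapolymatroid and that its minimal elements satisfy m(V) = ν (see [1]).

For a symmetric function p, a partition of V is *full* if it has at least four classes, every nonempty proper union of classes has value at least 1, and some class has value exactly 1. Let dim(p) be the largest size of a full partition, or 0 if there is none.

**Theorem 1.1 ([3]).** *If p is symmetric and crossing supermodular, then γ(p) = max{⌈ν/2⌉, dim(p) − 1}.*

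This theorem generalizes the result of Bang-Jensen and Jackson [2] on undirected hypergraphs. Less is known without symmetry. Frank [7] solved the covering problem for directed edges, and the augmentation of mixed graphs was treated in [1]. For symmetric skew-supermodular functions the covering problem is NP-hard, and Nutov gave approximation ratios 7/4 [8] and 3/2 [9].

The closest earlier work is that of Bernáth and Király [6]. They showed that graph edges together with a single hyperedge give a cover of minimum total size, and they described the structure that arises for crossing supermodular functions when splitting-off gets stuck. The size of their last hyperedge is not bounded by a constant. To our knowledge, neither a min-max theorem for intersecting supermodular functions nor a constant additive guarantee for crossing supermodular functions was known.

Our results are stated in Section 2. The general theorem leaves one question open: if q is not rooted, ν is even and τ ≤ ν/2, we do not decide between the values ν/2 and ν/2 + 1. Subsection 2.1 describes the stuck structure, essentially as in [6]. Subsections 2.2 and 2.3 undo the edges that have already been split off, and Subsection 2.4 builds a certificate from the resulting sets. Undoing split edges is a known technique, used for example in Bernáth's proof [4] of Theorem 1.1, and the uncrossing of arcs in Subsection 2.3 is standard in directed covering problems. Section 3 contains the applications.

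## 2 Results

From now on q is crossing supermodular. For sets X_i and an index set I we write X_I for the union of the X_i with i ∈ I, and we abbreviate X_{{i,j}} to X_{ij}.

**Definition 2.1.** *A **rigid family** for q consists of disjoint nonempty sets X_1, …, X_n whose union is not V, and of integers y_1, …, y_n ≥ 0, such that*

$$q(X_I)\ge 1+\sum_{i\in I}y_i\qquad\text{for every nonempty } I\subseteq\{1,\dots,n\}.$$

*Its **value** is n + Σ y_i. Let τ be the largest value of a rigid family for q or for q̄.*

**Lemma 2.2.** *γ(q) ≥ τ.*

*Proof.* Let G be a cover. Contract each X_i to a node, and consider the subgraph induced by these n nodes. A component with index set I spans at least |I| − 1 edges. It also sends at least q(X_I) ≥ 1 + Σ_{i∈I} y_i edges to the rest of V. Summing over the components gives the claim. □

The weights y_i are needed. Let |V| = n + 1, let q(X) = 1 + |X| for nonempty X ⊆ V − r, and let q = −∞ on the other nonempty proper subsets. Then ν = 3n + 1, and a rigid family with zero weights has value at most n, but τ ≥ 2n.

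**Theorem 2.3.** *If q is rooted and crossing supermodular, then*

$$\gamma(q)=\max\{\lceil\nu/2\rceil,\ \tau\}.$$

**Theorem 2.4.** *For every crossing supermodular function q,*

$$\max\{\lceil\nu/2\rceil,\ \tau\}\ \le\ \gamma(q)\ \le\ \max\{\lfloor\nu/2\rfloor+1,\ \tau\}.$$

*In particular, the lower bound is attained if ν is odd or τ > ν/2.*

The extra edge in Theorem 2.4 is sometimes necessary. Let V = {0,1,2,3,4}. On the nonempty subsets of {1,2,3,4} put q = 1, except that q({1,2}) = 0 and q({1,2,3,4}) = 2. On a proper subset containing 0, put q = 1 if it contains {3,4}, and q = −∞ otherwise. This function is crossing supermodular, and ν = 6.

In a cover with three edges, node 0 would have degree 2 and the other nodes degree 1. Two of the nodes 1, …, 4 would then form a component, although p is 1 on every such pair. So γ(q) ≥ 4. A rigid family satisfies n + 1 + 2Σy_i ≤ ν, so one of value at least 4 has either three members and a positive weight, or four members and zero weights. The first needs several sets of value 2. The second fails for q at {1,2} and for q̄ at {3} or {4}. Hence τ ≤ 3.

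For the algorithmic statement we assume an oracle similar to the one in [5]. Given a multigraph G, a vector c ∈ ℤ^V and disjoint nonempty sets S and T, it maximizes q(Y) − d_G(Y) + c(Y) subject to S ⊆ Y ⊆ V − T.

**Theorem 2.5.** *Given this oracle, a cover with at most max{⌊ν/2⌋ + 1, τ} edges can be found in time polynomial in |V| and max q. If q is rooted, the cover is optimal.*

### 2.1 Splitting-off and the stuck case

Fix an integer vector m ∈ C(p), and place m(v) distinct *tokens* at each node v. We say that a token belongs to a set if its node does. A *pairing* M is a set of disjoint pairs of tokens, regarded as edges (loops are allowed). The set of unpaired, or *free*, tokens is denoted by A, and t = |A|.

Put q_M = q − d_M and p_M = p − d_M. The *slack* of a set Z is |A∩Z| − p_M(Z), and M is *admissible* if all slacks are nonnegative. Adding an edge to M decreases by 2 the slack of the sets containing both of its ends, and leaves the other slacks unchanged.

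Let d_M(X,Y) be the number of edges between X − Y and Y − X. If X∩Y ≠ ∅ and X∪Y ≠ V, then

$$q_M(X)+q_M(Y)+2d_M(X,Y)\le q_M(X\cap Y)+q_M(X\cup Y).\tag{1}$$

An admissible pairing is *stuck* if t ≥ 4 and no edge can be added to it admissibly. A set Y is *deficient* if q_M(Y) = 1. The *trace* of any set Y is A∩Y, and its *co-trace* is A − Y. A subset of A is called *red* if it is the trace of a deficient set, and *blue* if it is the co-trace of one.

A free token a is a *hub* if every nonempty subset of A − a is red. It is a *co-hub* if every such subset is blue, that is, if it is a hub for q̄.

**Lemma 2.6.** *Let M be stuck.*

*(i) We have q_M ≤ 1, and every pair of free tokens is red or blue.*

*(ii) There is a hub or a co-hub. If q is rooted, there is no co-hub.*

*(iii) Let a_0 be a hub and A = {a_0, a_1, …, a_s}. For i ≥ 1 let X_i be the largest deficient set with trace {a_i}. These sets are disjoint, and X_I is deficient for every nonempty I ⊆ {1, …, s}.*

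*Proof.* (i) This is known [6, 8], but we include the argument. Suppose that k = max p_M ≥ 2. By symmetry, p_M has two disjoint minimal maximizers P and P′. Take free tokens x ∈ P and y ∈ P′. Since M is stuck, some set Z containing x and y has p_M(Z) ≥ |A∩Z| − 1.

Apply skew-supermodularity to Z and P. The inequality with differences would give p_M(Z − P) > p_M(Z), which contradicts admissibility. The other inequality shows that Z∪P is a maximizer and that y is the only free token in Z − P. Since P′ has at least two free tokens, Z∪P splits P′. Skew-supermodularity now gives a maximizer properly contained in P′, a contradiction.

Thus q_M ≤ 1. A set of slack at most 1 containing two given free tokens has p_M = 1 and contains no other free token. This proves (i).

(ii) By (1), if two deficient sets intersect and do not cover V, then their intersection and union are deficient. It follows that a token is a hub if all pairs containing it are blue, and a co-hub if all of them are red.

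Suppose that xy and yz are red but xz is not. Then {x,y,z} is red. If yw were blue for a fourth token w, then {x,z} = {x,y,z} ∩ (A − {y,w}) would be red. Hence all pairs containing y are red. The same argument applies with the colours exchanged. If neither situation occurs, then both colours define equivalence relations on A. Together they cover all pairs, so one of them is complete.

If q is rooted, deficient sets avoid r. A co-hub would then give a deficient set containing all free tokens, which is impossible.

(iii) A deficient set contains a free token, so the sets X_i are disjoint. Let E_{ij} be the smallest deficient set with trace {a_i, a_j} that contains X_{ij}. For a third index l we have E_{ij} ⊆ E_{il} ∪ E_{jl} by minimality. Also E_{ij}∩E_{il} ⊆ X_i and E_{ij}∩E_{jl} ⊆ X_j. Hence E_{ij} = X_{ij}, and the other sets X_I are obtained by unions. □

In the situation of (iii) we call a_1, …, a_s the *anchors*. We put U = X_1 ∪ … ∪ X_s and X_0 = V − U. Let β be the number of anchors a_j for which {a_0, a_j} is red. Every such anchor is a co-hub.

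The *type* of a stuck pairing is the lexicographically smallest pair (β, |X_0|) over all choices of a hub for q or for q̄. An admissible pairing M is *locally optimal* if no admissible pairing M′ with |M − M′| ≤ 2 has more edges, or is stuck with the same number of edges and a smaller type. The theorems will follow from the next statement.

**Proposition 2.7.** *Let M be locally optimal. If t ≥ 5, or if t = 4 and q is rooted, then τ ≥ |M| + t − 1.*

Until the end of its proof, we fix such an M and write f = q_M. Replacing q by q̄ if necessary, we assume that the type of M is attained at a hub a_0 for q. Note that s = t − 1, and that s = 3 occurs only if q is rooted. Every admissible M′ with |M′| = |M| and |M − M′| ≤ 2 is stuck.

We collect some facts. In (F2), (F3) and (F4) the two sets are assumed to intersect and not to cover V.

- **(F1)** If Y contains no free token or all of them, then f(Y) ≤ 0. The same holds if Y meets X_0, avoids a_0 and contains at most one anchor.
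- **(F2)** If D is deficient, then f(Y∩D) ≥ f(Y) and f(Y∪D) ≥ f(Y).
- **(F3)** If D is deficient, f(N) ≥ 0 and N contains no free token, then D∪N is deficient.
- **(F4)** If f(Y), f(Y′) ≥ 0 and d_M(Y,Y′) > 0, then f(Y) = f(Y′) = 0, and Y∩Y′ and Y∪Y′ are deficient.
- **(F5)** A deficient set containing a_0 and an anchor contains X_0. If q is rooted, no such set exists.
- **(F6)** If s ≥ 4 and β ≥ 2, then β = s.

Fact (F1) follows from admissibility and the maximality of the sets X_i. Facts (F2), (F3) and (F4) follow from (1) and f ≤ 1. For (F5), the union of such a set with U contains all free tokens, so it must be V. In the rooted case this is impossible, since r ∈ X_0. For (F6), if {a_0,a_j} and {a_0,a_l} are red, then so are {a_0,a_j,a_i}, {a_0,a_l,a_i} and their intersection, for any other anchor a_i.

### 2.2 Pendant sets

A nonempty set N ⊆ X_0 is *pendant* if it contains no free token and f(N) = f(N∪X_i) = 0 for every i ≥ 1. We will show that every edge of M inside X_0 enters a pendant set. The case of three anchors needs an auxiliary lemma.

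**Lemma 2.8.** *Let q be rooted and t = 4. Let L be an admissible pairing with |L| = |M| and |M − L| ≤ 1, with free tokens b_0, …, b_3. Let uv ∈ L and L′ = L − uv + b_1v. Deficient sets are understood with respect to L.*

*(i) Let D be deficient with trace {b_1,b_2,b_3}, and let u ∈ D, v ∉ D. If L′ is not admissible, then D has a deficient subset with trace {b_2,b_3} that contains u.*

*(ii) Let Z_1, Z_2, Z_3 be disjoint sets with traces {b_1}, {b_2}, {b_3}, all of whose nonempty unions are deficient. Let N be disjoint from them and contain no free token, and let u ∈ N, v ∉ N∪Z_{123}. If q_L(N) = q_L(N∪Z_1) = q_L(N∪Z_2) = 0, then q_L(N∪Z_3) ≥ 0.*

*Proof.* (i) Some set Z of slack at most 1 contains b_1 and v but not u. Let Y ∈ {Z, V − Z} satisfy q_L(Y) = p_L(Z) ≥ 0. The edge uv enters Y, so q(Y) > 0 and r ∉ Y. By (F4) applied to Y and D, we cannot have Y = Z.

If b_0 ∉ Y, then Y is deficient with trace {b_2,b_3}. If b_0 ∈ Y, then Y∪D contains all free tokens, so (1) forces q_L(Y) = 0, and Y has co-trace {b_1}. In both cases Y∩D is deficient and has the required trace.

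(ii) Suppose that q_L(N∪Z_3) < 0. By (F2), both N∪Z_{13} and N∪Z_{23} have nonnegative value, so N∪Z_{123} is deficient by (1).

Assume first that L′ is not admissible. The subset given by (i) misses Z_1, since otherwise the intersection would be deficient without a free token. Adding Z_{23} and N to it, we see by (F2) and (F3) that N∪Z_{23} is deficient. Intersecting this set with N∪Z_{13} gives q_L(N∪Z_3) ≥ 0, a contradiction.

So L′ is admissible, and hence stuck. For L′, the sets N, N∪Z_2, Z_{23} and N∪Z_{23} are deficient. By (F5) the pair {b_0,b_2} is not red for L′, so {u,b_3} is the trace of a set S that is deficient for L′. As before, S misses Z_2. Therefore N∪Z_3 = (S∪N∪Z_3) ∩ (N∪Z_{23}) is deficient for L′. This means that q_L(N∪Z_3) = 0, again a contradiction. □

Fix an edge of M with both ends in X_0. Consider a set Y with f(Y) = 0 that contains exactly one end of this edge. We call Y *small* if its trace is a single anchor, and *large* if its co-trace is a single anchor.

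**Lemma 2.9.** *Let Y_j and Y_l be small sets with distinct traces {a_j} and {a_l}, containing the same end u of the edge. If Q = Y_j∪Y_l∪X_{jl} is not deficient, then the edge enters a pendant set.*

*Proof.* By (F2) we may assume that X_j ⊆ Y_j and X_l ⊆ Y_l. No deficient subset of Q contains u, a_j and a_l. Indeed, by (1) and (F1) such a set would remain deficient after adding Y_j and then Y_l.

It follows that Y_j misses X_l, since otherwise Y_j∪X_l would be deficient by (1) and (F1). Similarly, Y_l misses X_j. By (F2), the sets Y_j∪X_l and Y_l∪X_j have nonnegative value.

Put N = Y_j∩Y_l. Apply (1) to the pairs (Y_j, Y_l), (Y_j, Y_l∪X_j) and (Y_j∪X_l, Y_l), each of which has union Q. Together with (F1), this gives

$$f(N)=f(N\cup X_j)=f(N\cup X_l)=0 .$$

By (F3) and (F1), N misses every X_i. It remains to show that f(N∪X_h) ≥ 0 for the other anchors a_h. For s = 3 this is Lemma 2.8(ii).

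Let s ≥ 4 and suppose that f(N∪X_h) < 0. As N∪X_{jh} and N∪X_{lh} have nonnegative value, N∪X_{jlh} is deficient. Take a fourth anchor a_i. If f(N∪X_i) < 0, then N∪X_{jli} is deficient too, and so is the intersection N∪X_{jl} ⊆ Q, which was excluded. If f(N∪X_i) ≥ 0, then f(N∪X_{ih}) ≥ 0. Now (1) for N∪X_{ih} and N∪X_{jlh} gives a set of value at least 2, a contradiction. □

**Lemma 2.10.** *Every edge of M with both ends in X_0 enters a pendant set.*

*Proof.* Suppose that the edge uv does not. We will construct a pairing of smaller type.

*Step 1: the choice of two anchors.* There cannot be deficient sets D and D′ avoiding a_0 such that D contains u but not v, and D′ contains v but not u. Otherwise D∪U and D′∪U would contradict (F4).

So one of the two ends lies in every deficient set that avoids a_0 and meets {u,v}. If such sets exist, there is a smallest one, and it has at least two anchors by (F1). We can therefore choose anchors a_j ≠ a_l with the following property.

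(∗) Every deficient set that avoids a_0 and meets {u,v} contains a_j and an anchor other than a_j and a_l.

We will also use the following observation.

(∗∗) Let Y be small with trace {a_h}. Let Y′ miss a_h and contain the end of uv that lies in Y. Suppose that Y′ is large, or that it is deficient and avoids a_0. Then (Y∪X_{hi}) ∩ Y′ is small for every anchor a_i ∈ Y′.

Indeed, f(Y∪X_{hi}) ≥ 0 by (F2). If Y′ is deficient, apply (F2) again. If Y′ is large, apply (1), noting that the union contains all free tokens and misses one end of uv.

*Step 2: there is a large set.* The pairing M − uv + a_ju + a_lv is not admissible. Hence some set Z of slack at most 1 for M contains a_j and u but not v, or a_l and v but not u, or all four of these tokens. Let Y_1 ∈ {Z, V − Z} satisfy f(Y_1) = p_M(Z).

If Z contained both a_j and a_l, then Y_1 would be deficient, contradicting (∗) or (F5). So Y_1 meets {a_j, a_l, u, v} in {a_j,u} or in {a_l,v}. Moreover, Y_1 is small, large or deficient. If it is deficient, then it avoids a_0 by (F5), and contains a_j by (∗).

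Exchanging u and v, we obtain in the same way a set Y_2 that meets {a_j, a_l, u, v} in {a_j,v} or in {a_l,u}. By Step 1 and (∗), at most one of Y_1 and Y_2 is deficient.

Suppose that Y_1 and Y_2 contain the same end of uv. If one of them is small, then (∗∗) gives small sets for both a_j and a_l containing this end, and Lemma 2.9 applies by (∗). If one is deficient and the other is large, then their intersection is deficient by (1) and (F1). It avoids a_0 and a_j, contradicting (∗). So both sets are large. In this case put h = l.

Otherwise Y_1 and Y_2 contain the same one of a_j and a_l. By (F4), neither is deficient, while their intersection and union are. They cannot both be small, by (F1), or both large, by (F5). In this case let a_h be the anchor missed by the large one.

Rename the ends if necessary. In both cases we have a large set Y_h that misses a_h and u. We also have the following property.

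(∗∗∗) If a deficient set with trace {a_h,a_i} contains u, then some small set with trace {a_i} contains u.

In the first case, (∗) shows that no such deficient set exists. In the second case we already have a small set containing u, and either it has trace {a_i} or (∗∗) applies.

*Step 3: the pairing M′ = M − uv + a_hv is admissible.* Otherwise some set Z of slack at most 1 contains a_h and v but not u.

Suppose that f(V − Z) = p_M(Z). By (F4) for V − Z and Y_h, the set V − Z is large and its intersection with Y_h is deficient. This contradicts (F5).

So f(Z) = p_M(Z). Since Z∪Y_h contains all free tokens and misses u, we have f(Z∩Y_h) ≥ f(Z). If Z is deficient, then it avoids a_0 by (F5), and Z∩Y_h contradicts (F1). If Z is small, then (∗∗) gives small sets containing v for all anchors, and Lemma 2.9 applies by (∗).

Thus M′ is stuck, with free tokens A − a_h + u. We use the word *new* for notions that refer to M′. Let S be a new deficient set. If S does not separate u from a_h, then S is deficient for M. If it does, then v lies on the same side as a_h, and f(S) = 0.

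*Step 4: the new red pairs.* Call an anchor a_i ≠ a_h a *neighbour* if {u,a_i} is a new red pair. By the last remark and (∗∗∗), every neighbour a_i has a small set Y_i with trace {a_i} containing u.

There is at most one neighbour. Indeed, for two neighbours a_i and a_{i′}, the set Y_i∪Y_{i′}∪X_{ii′} is not deficient by (F4) with Y_h, so Lemma 2.9 would apply. If q is rooted, there is no neighbour at all, since Y_i∪Y_h would be deficient by (F4), contradicting (F5).

We claim that if a_i is a neighbour and {a_0,a_i} is a new red pair, then this pair is red for M. Let S be a new deficient set with this trace. If a_h ∉ S, we are done. Otherwise v ∈ S and f(S) = 0, so f(S∩Y_h) ≥ 0 by (1) and (F1). By (F4), the set (S∩Y_h) ∪ Y_i is deficient, and its trace is {a_0,a_i}.

*Step 5: the new type is smaller.* No token other than u is a new hub, since there would be too many neighbours. Suppose that u is not a new hub either. Then M′ has a co-hub, and no hub for q, so its type begins with 0. The co-hub is not u, as that would give two neighbours. It is not a_0, as then all pairs avoiding u would be red and u would be a hub. So the co-hub is a neighbour, and the claim of Step 4 gives β ≥ 1. This contradicts local optimality.

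Hence u is a new hub. Let B and X′_i (i ≠ h) be the largest new deficient sets with traces {a_0} and {a_i}, and let β′ be the corresponding value of β. Then X_i ⊆ X′_i. Only a_0 and the neighbour can contribute to β′, so β′ ≤ 2.

Suppose that a_h ∉ B. At least s − 2 of the sets X′_i miss a_h, and for these B∪X′_i is deficient for M. By (F5), q is not rooted, so s ≥ 4. By (F6), β = s > β′, a contradiction.

So a_h ∈ B. By (F2), f(B∪X_h) ≥ 0, so B∪X_h is a new deficient set, and X_h ⊆ B. As B also contains a_0, the new set X_0 is properly contained in the old one.

If {u,a_0} is a new red pair, then adding B to a set that witnesses this shows that {a_0,a_h} is red for M. If a_i is a neighbour, then {a_0,a_i} is red for M by Step 4. Thus β′ ≤ β, and M′ has a smaller type than M. □

### 2.3 Edges inside a region

By (1) and (F1), the intersection and the union of two intersecting pendant sets are pendant. Also, no edge of M joins N − N′ to N′ − N for pendant sets N and N′, by (F4) for N∪X_1 and N′∪X_1.

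For each edge e of M inside X_0, let N_e be a minimal pendant set entered by e. Repeatedly replace two intersecting sets of this collection by their union. The resulting disjoint pendant sets, together with X_1, …, X_s, are called the *regions*.

Every pendant region is entered by an edge of M. To see this, take a maximal set N_e in the region. If the outer end of e were in some N_{e′}, then its inner end would be there too. Minimality would then give N_e ⊊ N_{e′}, a contradiction.

No edge of M joins two different regions. For X_i and X_j, apply (F4) to X_{il} and X_{jl}. For a pendant region N and X_i, apply it to N∪X_l and X_{il}. Thus every edge of M meets exactly one region.

Let N be a pendant region. Call a pair of anchors *exceptional* for N if it is the trace of a deficient set containing N. There is at most one such pair, since otherwise an intersection would contradict (F1).

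Let R be a region, let W ⊆ R, and let a_l be an anchor outside R. We claim that

$$\varphi(W)=f(W\cup X_l)$$

does not depend on l. Let a_h be another anchor outside R, and if R is pendant let {a_l,a_h} not be exceptional. Then f(R∪X_{lh}) ≤ f(R∪X_h). By (F2), and by (1) for W∪X_{lh} and R∪X_h, we get

$$f(W\cup X_l)\le f(W\cup X_{lh})\le f(W\cup X_h).$$

The permitted pairs connect all anchors outside R, so the claim follows.

Similarly, (1) for W∪X_l and R gives φ(W) ≤ f(W) for nonempty W. Put ε(W) = |A∩W| for W ⊆ R, so ε(W) is 0 or 1. Then φ(W) ≤ ε(W) for nonempty W, with equality for W = R. Finally, let

$$g(W)=\varphi(W)+d_M(W)=q(W\cup X_l)-d_M(X_l).$$

This function is supermodular on all subsets of R, and g(∅) = 1.

We need one more fact.

- **(F7)** A deficient set D with co-trace {a_h} contains X_0 and every X_j with j ≠ h.

For X_0 this is (F5). Put W = D∩X_j and take a third anchor a_l. The set W∪X_l = (D∪X_l) ∩ X_{jl} is deficient, so W∪X_h is deficient too. Its union with D contains all free tokens and therefore equals V.

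The next lemma says that two tokens of a region cannot be spared.

**Lemma 2.11.** *Let R be a region. There is no admissible pairing M° with |M°| = |M| − 1 and |M − M°| ≤ 2 for which f° = q_{M°} has the following three properties.*

*(a) The free tokens of M° are two tokens x, z ∈ R and the tokens of A, except that if R = X_j, then a_j may be replaced by another token of X_j. The replacement is again called a_j, and ε refers to it. Moreover, f° = f on the sets that contain R or miss R.*

*(b) f°(W∪X_l) ≤ ε(W) for every nonempty W ⊆ R and every anchor a_l outside R.*

*(c) For no anchor a_h outside R are there two sets with f° = 1 and with co-traces {a_h,x} and {a_h,z}, taken with respect to M°.*

*Proof.* Suppose that M° exists, and let Y meet R. If Y contains an anchor a_l outside R and Y∪R∪X_l ≠ V, then

$$f^\circ(Y)\le f(Y\cup R\cup X_l)-\varepsilon(R-Y).\tag{2}$$

Indeed, f°(Y) ≤ f°(Y∪X_l) by (1), and we can apply (1) and (b) to Y∪X_l and R∪X_l. If Y∪R ≠ V, then (1) for Y and R, together with admissibility, gives

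$$f^\circ(Y)\le f(Y\cup R)+|\{x,z\}\cap Y|.\tag{3}$$

Let a_h be an anchor outside R. If R is pendant, choose a_h outside the exceptional pair, and let a_j be any other anchor. Otherwise let R = X_j.

We first show that a_hx or a_hz can be added to M°. Let Z contain a_h and z and have slack at most 1 for M°.

Suppose that this slack is attained by f°(Z). If Z∪R∪X_h = V, then Z contains at least four free tokens and misses at most two, which contradicts admissibility. Otherwise (2) gives f°(Z) ≤ 1, so the trace of Z is {a_h,z}. Now (2) contradicts a_j ∉ Z if R = X_j, and it contradicts (F1) if R is pendant.

So the slack is attained by f°(Y), where Y = V − Z. The set Y meets R, since otherwise Z has three free tokens and f(Y) ≥ 2. If Y contains no anchor outside R, then Z has at least s free tokens, and (3) gives s − 1 ≤ f(Y∪R) + 1. This forces s = 3, R = X_j and a_0 ∈ Y, with Y∪R deficient, contradicting (F5). Hence (2) applies, so f°(Y) = 1 and Y has co-trace {a_h,z}.

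The same holds with x in place of z. By (c), we may name the two tokens so that M′ = M° + a_hz is admissible, and hence stuck. As before, *new* refers to M′.

Let Λ be the set of anchors other than a_j and a_h. For a_l ∈ Λ, the pair {x,a_l} is not a new red pair. Indeed, a set witnessing this has f° ≥ 1. By (2) it would contain a_j if R = X_j. If R is pendant, it would give a deficient set containing R whose trace lies in {a_l,a_h}.

So all these pairs are new blue pairs. Intersecting the corresponding sets, we obtain a new deficient set S with trace {a_0,a_j}. We claim that {a_0,a_j} or {a_0,a_j,a_h} is red for M.

- If S misses R, then S is deficient for M.
- If S meets R and contains an anchor outside R, the claim follows from (2).
- In the remaining case a_h ∉ S, so f°(S) = 1 + |{z}∩S|. Then S∪R is deficient by (3).

By (F5), q is not rooted, so s ≥ 4. There are therefore two possible choices for a_h. Intersecting the two red sets obtained from them shows that {a_0,a_j} is red, so β ≥ 1. If R is pendant, this holds for at least two choices of a_j, and β = s by (F6).

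Since |Λ| ≥ 2, only x can be a new hub. If it is not one, then the type of M′ begins with 0, a contradiction. So x is a new hub, and its value of β is at most s − 2. This is a contradiction if R is pendant.

Finally, let R = X_j. For each a_l ∈ Λ there is a new deficient set with trace {a_0,a_l}. It misses R by (2), so it is deficient for M and misses a_h. Hence β ≥ 2, so β = s by (F6), and the type of M′ is again smaller. □

**Lemma 2.12.** *Let e(R) be the number of edges of M that meet the region R. Then R contains disjoint nonempty sets W_1, …, W_n with g(W_i) ≥ 1 and Σ g(W_i) = e(R) + ε(R).*

*Proof.* Call a nonempty set W ⊆ R *tight* if φ(W) = ε(W). The region R is tight. By (1), the intersection and the union of intersecting tight sets are tight.

*Step 1: orienting the edges.* Every edge xz of M inside R enters a tight set. Otherwise M° = M − xz satisfies (a) and (b) of Lemma 2.11. It also satisfies (c): the intersection of two sets as in (c) would be deficient for M, have co-trace {a_h} and miss x, contradicting (F7).

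Orient every edge that meets R so that it enters a tight set. This orientation is unique. Indeed, if the two ends lay in W − W′ and in W′ − W for tight sets W and W′, then (1) would give φ(W∩W′) + φ(W∪W′) ≥ ε(W) + ε(W′) + 2, which is impossible. Hence no arc leaves a tight set.

If R = X_j, add a *virtual* arc from outside R to a_j. There are now e(R) + ε(R) arcs. Let ρ(W) be the number of arcs entering W.

We claim that ρ(W) ≥ g(W) for every nonempty W ⊆ R. Otherwise take a minimal tight set T containing a violating set, and a maximal violating set W ⊆ T. Some arc leaves W, since otherwise ρ(W) = d_M(W) + ε(W) ≥ g(W). This arc enters a tight set W′ ⊊ T, and it goes from W − W′ to W′ − W. The set W∩W′ is empty or not violating, so (g − ρ)(W∩W′) ≤ 1. Therefore

$$(g-\rho)(W\cup W')\ \ge\ (g-\rho)(W)+(g-\rho)(W')-(g-\rho)(W\cap W')+1\ \ge\ (g-\rho)(W),$$

contradicting the choice of W.

Call a nonempty set W *saturated* if ρ(W) = g(W). Tight sets are saturated. If two saturated sets intersect, then their intersection and union are saturated, and no arc joins their differences.

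For an arc a, let S_a be the smallest saturated set containing its head. Then a enters S_a. It suffices to prove that no S_a contains both ends of an arc. Indeed, the connected unions of the sets S_a are then disjoint saturated sets, and every arc enters exactly one of them.

*Step 2: shortcutting two arcs.* Suppose that a = vu and that S_a contains the arc b = v′u′. Let T ⊇ S_a be the smallest tight set containing u, so v ∉ T. Replace a and b by the arc vu′. This defines a pairing M°, with additional free tokens u and v′. If a is virtual, then M° = M − b, and u′ takes the role of a_j.

Let ρ° be the new in-degree function. We have ρ° ≥ ρ − 1, and we show that ρ° ≥ g on nonempty sets. Let W be saturated. If u ∈ W, then S_a ⊆ W and ρ°(W) = ρ(W). If u ∉ W, a decrease is possible only if u′, v ∈ W. But then a joins the differences of the intersecting saturated sets W and S_a, which is impossible. Hence M° satisfies (a) and (b) of Lemma 2.11.

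Next we show that M° is admissible. This is clear if a is virtual. Otherwise a violating set Z contains v and u′, misses u and v′, and has slack at most 1 for M. In particular |A∩Z| ≤ 2. By (1) for Z and T,

$$f(Z)+\varepsilon(T)+2\le f(Z\cap T)+f(Z\cup T)\le |A\cap Z|+\varepsilon(T).$$

So the slack of Z must be attained by Y = V − Z, that is, f(Y) ≥ |A − Y| − 1.

The set Y contains an anchor a_l outside R. For s ≥ 4 this follows from |A − Y| ≤ 2, and for s = 3 from this and (F5). Put W = Y∩T. By (F2), and by (1) for Y∪X_l and T∪X_l,

$$|A-Y|-1+\varepsilon(T)\le\varphi(W)+|A-Y| .$$

Thus φ(W) ≥ ε(W) − 1. The arc b leaves W, so ρ(W) ≤ d_M(W) + ε(W) − 1 ≤ g(W). Hence W is saturated and contains u but not u′. This contradicts u′ ∈ S_a.

*Step 3: property (c).* Suppose that Y and Y′ have f° = 1 and co-traces {a_h,u} and {a_h,v′} with respect to M°. Then f°(Y∩Y′) ≥ 1 by (1).

If u′ ∉ Y, then a is not virtual and f(Y∩Y′) = f°(Y∩Y′). This contradicts (F7).

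If u′ ∈ Y, put W = Y∩T, and take an anchor a_l ≠ a_h outside R. We have f°(Y∪X_l) ≥ 1 and f°(T∪X_l) = ε(T). The union of these two sets misses only one free token, so its value is at most 1. By (1), f°(W∪X_l) ≥ ε(T), and therefore g(W) ≥ ρ°(W). But W contains u′ and v′ and misses u and v, so ρ°(W) = ρ(W) + 1. This contradicts ρ ≥ g.

Thus M° has all the properties listed in Lemma 2.11, a contradiction. □

### 2.4 The certificate

It remains to show that the sets found in different regions fit together.

**Lemma 2.13.** *If s = 3, then f(N∪N′) ≥ −1 for any two pendant regions N and N′.*

*Proof.* Suppose that f(N∪N′) ≤ −2. By (1), f(N∪N′∪X_i) ≥ −1 for i = 1, 2, 3. Applying (1) to these three sets shows that D = N∪N′∪U is deficient. It also shows that no set N∪N′∪X_{ij} is deficient, since otherwise f(D) ≥ 2.

Number the anchors so that {a_2,a_3} is not exceptional for N. Take an edge uv ∈ M with u ∈ N and v ∉ N. Then v ∉ D.

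The pairing L = M − uv + a_1v is admissible. Otherwise Lemma 2.8(i) gives a deficient subset of D with trace {a_2,a_3} that contains u. This subset misses X_1. Add X_{23} and N to it, and add N′ if it meets N′. By (F3), N∪X_{23} or N∪N′∪X_{23} is then deficient, and both were excluded.

Now apply Lemma 2.8(ii) to L, with X_2, X_3, N in the roles of Z_1, Z_2, Z_3, with N′ in the role of N, and with any edge entering N′. We get q_L(N∪N′) ≥ 0, that is, f(N∪N′) ≥ −1. □

*Proof of Proposition 2.7.* Let Y be a nonempty subset of the union of the regions, such that φ(Y∩R) is finite for every region R. Define

$$\chi(Y)=f(Y)-1-\sum_R\big(\varphi(Y\cap R)-1\big).$$

We prove that χ(Y) ≥ 0.

For different regions R and R′, inequality (1) gives χ(Y∪R) + χ(Y∪R′) ≤ χ(Y) + χ(Y∪R∪R′). Repeating this yields the following.

(†) If χ(Y) < 0, and χ(Y∪R) ≥ 0 for each of k regions R, then adding all k regions to Y gives a set with χ ≥ k − 1.

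On the other hand, a union of regions that includes exactly c pendant regions has χ = f − 1 + c ≤ c. We now distinguish four cases.

1. *Y contains some X_l.* Repeated use of (1) on the sets X_l ∪ (Y∩R) gives χ(Y) ≥ 0.

2. *Y = N∪W, where N is a pendant region and W is a nonempty subset of another region R.* Suppose that χ(Y) < 0. By Case 1 and (†), χ(Y∪U) ≥ s − 1. If R is pendant, then (1) for Y∪U and R∪X_1 shows that adding R does not decrease χ. So χ(N∪R∪U) ≥ s − 1 in any case, which forces R to be pendant and s = 3. Now χ(N∪R) ≥ 0 by Lemma 2.13. Hence (†) applies to the four regions X_1, X_2, X_3, R and gives χ(N∪R∪U) ≥ 3, a contradiction.

3. *Y contains a pendant region N.* By Case 2, repeated use of (1) on the sets N ∪ (Y∩R) gives χ(Y) ≥ 0.

4. *Y is arbitrary.* Let c be the number of pendant regions. If χ(Y) < 0, then by Cases 1 and 3 and by (†), the union of all regions has χ ≥ s + c − 1 > c, a contradiction.

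Let W_1, …, W_n be all the sets given by Lemma 2.12 for all the regions, and put y_i = g(W_i) − 1 ≥ 0. Their union misses a_0. Let Y = W_I, where I is nonempty. No edge of M joins two regions, so d_M(Y) = Σ_R d_M(Y∩R). Using χ(Y) ≥ 0 and the supermodularity of g in each region, we get

$$q(Y)\ \ge\ 1+\sum_R\big(g(Y\cap R)-1\big)\ \ge\ 1+\sum_{i\in I}y_i .$$

So the family is rigid. Its value is Σ_R (e(R) + ε(R)) = |M| + s = |M| + t − 1. □

*Proof of Theorems 2.3, 2.4 and 2.5.* The lower bounds have been established already. Take an integer vector m ∈ C(p) with m(V) = ν, and a locally optimal pairing M. Then q_M ≤ 1. For t ≥ 4 this is Lemma 2.6, and for t ≤ 3 it follows from admissibility.

Every deficient set separates the free tokens. Hence M together with a star on the free tokens covers q. This cover has |M| + max{t − 1, 0} edges, where 2|M| + t = ν.

- If t ≤ 3, it has at most ⌈ν/2⌉ edges.
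- If t ≥ 5, or if t = 4 and q is rooted, it has at most τ edges by Proposition 2.7.
- If t = 4, then ν is even and it has ν/2 + 1 edges.

This proves Theorems 2.3 and 2.4.

With the oracle we can find m greedily, test admissibility, and compute the hubs, the sets X_i and the type of a stuck pairing. To test local optimality, it is enough to examine the pairings obtained by deleting at most two edges and adding at most three. There are polynomially many of these in ν, and ν ≤ |V| · max q. The size of M increases at most ν/2 times, and the type takes O(|V|²) values. So local search reaches a locally optimal pairing within the stated time. □

## 3 Applications

### 3.1 Symmetric functions

We show that Theorem 2.3 contains Theorem 1.1. Let p be symmetric and crossing supermodular, and fix a node r. Let q agree with p on the sets avoiding r, and be −∞ on the proper subsets containing r. Then q is rooted and its symmetrization is p.

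A full partition gives a rigid family with zero weights, by omitting the class that contains r. So τ ≥ dim(p) − 1. Conversely, take a rigid family of value n + y > ⌈ν/2⌉, where y = Σ y_i. Let X_0 be the complement of its union, so p(X_0) ≥ 1 + y. Then ν ≥ n + 2y + 1, which implies n ≥ 3.

Suppose that y_1 ≥ 1. For distinct j, l ≠ 1, symmetry and crossing supermodularity give p(X_j) + p(X_l) ≥ p(X_{1j}) + p(X_{1l}). Averaging over these pairs, we get

$$\sum_{j\ge2}p(X_j)\ \ge\ \sum_{j\ge 2}p(X_{1j})\ \ge\ 2(n-1)+y-y_1 .$$

Adding p(X_0) and p(X_1) gives ν ≥ 2(n + y), a contradiction. Hence y = 0. Since ν < 2n, some class has value 1, so {X_0, X_1, …, X_n} is full and n ≤ dim(p) − 1.

### 3.2 Degree bounds and hypergraphs of minimum total size

Proposition 2.7 holds for every integer vector m ∈ C(p), so it also solves the degree bounded problem for rooted functions.

**Theorem 3.1.** *Let q be rooted and crossing supermodular, and let m : V → ℤ₊ have even sum. There is a graph G covering q with d_G(v) ≤ m(v) for every node v if and only if m ∈ C(p) and m(V) ≥ 2τ.*

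*Proof.* Necessity is clear. For sufficiency, take a locally optimal pairing M. The number t is even. It is not 2, since two last tokens can always be paired. If t ≥ 4, then τ ≥ |M| + t − 1 > m(V)/2, a contradiction. So t = 0 and M covers q. □

A hypergraph covers q if every set X is split by at least q(X) hyperedges. By Szigeti's theorem [10], the minimum total size of such a hypergraph is ν, and it can be attained with only max q hyperedges. We can now determine the opposite extreme.

**Corollary 3.2.** *Let q be rooted and crossing supermodular. The largest number of nonempty hyperedges in a cover of total size ν is min{⌊ν/2⌋, ν − τ}.*

*Proof.* If the cover has c hyperedges, then replacing each by a star gives a graph cover with ν − c edges. So c ≤ ν − γ(q). Equality is attained by a locally optimal pairing for m(V) = ν, together with one hyperedge formed by its free tokens if there are any. Now apply Theorem 2.3. □

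### 3.3 Augmenting mixed hypergraphs by graph edges

We use the terminology of [5]. In a mixed hypergraph H every hyperarc has a nonempty set of heads and a nonempty set of tails, and these sets may overlap. Let ϱ_H(X) be the number of hyperarcs with a head in X and a tail outside X. An undirected edge is a hyperarc whose two nodes are both heads and tails.

We say that H is *(k,l)-arc-connected from r* if, for every other node v, there are k arc-disjoint paths from r to v and l arc-disjoint paths from v to r. For nonempty X ≠ V define

$$q(X)=\begin{cases}k-\varrho_H(X)&\text{if } r\notin X,\\ l-\varrho_H(X)&\text{if } r\in X.\end{cases}$$

This function is crossing supermodular. By Menger's theorem, H + G is (k,l)-arc-connected from r if and only if G covers q. The oracle can be implemented by minimum cut computations. If l = 0, then q is rooted. Theorems 2.3, 2.4 and 2.5 therefore give the following, with no restriction on the size of the hyperarcs.

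**Theorem 3.3.** *Let H be a mixed hypergraph with root r, and let k, l ≥ 0 be integers. The minimum number of undirected edges whose addition makes H (k,l)-arc-connected from r is max{⌈ν/2⌉, τ}, provided that l = 0, or ν is odd, or τ > ν/2. In all other cases it is ν/2 or ν/2 + 1. An augmentation that is optimal in the first three cases, and exceeds the optimum by at most one edge otherwise, can be found in time polynomial in k, l and the size of H.*
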